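# Learning networks with zero probabilities: a sharp limit on the Dirichlet prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When all probabilities are positive, the marginal likelihood score of a Bayesian network is consistent for every Dirichlet prior. This paper determines how far that result extends when some conditional probabilities are zero. We consider faithful networks on $N$ binary variables in which no variable is a function of the others. Consistency forces the mean hyperparameter to grow by a factor of order $2^d$ when the number of parents rises from $d\ge3$ to $d+1$. It also forces the hyperparameters of a variable with three parents down to $2^{-N^2/2+O(N)}$. Both rates are attained. In particular, K2 and BDe with any equivalent sample size and any prior network are inconsistent, and no single Dirichlet prior works for all $N$. A prior with polynomial tails on the log-odds does work for all $N$.

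## 1 INTRODUCTION

Bayesian network structures are commonly learned by maximizing the marginal likelihood (ML) under a Dirichlet prior. Different hyperparameters give K2 (Cooper and Herskovits, 1992), BDeu (Buntine, 1991), and BDe (Heckerman *et al.*, 1995). For strictly positive faithful distributions, every fixed choice eventually finds the true equivalence class (Chickering, 2002; see Slobodianik *et al.*, 2009, for strong consistency).

Ueno (2010) expressed the penalty of the ML score through the ratios of counts to hyperparameters. He concluded that K2 inherits the consistency of the Bayesian Information Criterion (BIC), and that BDeu is consistent for every fixed equivalent sample size (ESS). He also found that skewed conditional distributions call for a small ESS, a point developed in Ueno (2011). However, the remainder in his expansion is unbounded in the most skewed case, where a conditional probability is zero.

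Steck and Jaakkola (2002) showed that empty cells govern BDeu as the ESS tends to zero on a fixed dataset. Suzuki (2017) showed that BDeu can prefer a larger parent set that fits no better, and that its consistency is not uniform. Scutari (2016, 2018) gave related examples and noted that constant hyperparameters avoid the spurious preferences in them. These studies identify defects of BDeu. They leave open which Dirichlet priors, if any, are consistent without positivity.

This paper answers that question for binary variables, up to constant factors in the growth rate. Let $c_d$ be the mean hyperparameter of a variable with $d$ parents.

First, we prove that every consistent Dirichlet prior satisfies
$$c_{d+1}\ge 2^{d-3}c_d\quad(3\le d\le N-2),\qquad c_3\le 2^{-(N-4)(N-5)/2}.$$
The prior may encode arbitrary knowledge about individual variables and states. For comparison, K2 has $c_{d+1}=c_d$ and BDe has $c_{d+1}=c_d/2$.

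Second, we construct a consistent Dirichlet prior with
$$c_{d+1}=2^{d+2}c_d,\qquad c_3=2^{-(N-3)(N+6)/2}.$$
The same argument gives one non-Dirichlet prior that is consistent for all $N$.

Finally, we show that BDeu learns an almost complete graph from a simple Markov chain, whatever the ESS.

## 2 LEARNING BAYESIAN NETWORKS

Let $x_1,\dots,x_N$ be binary variables, and let $\mathbf X$ consist of $n$ independent samples from a distribution $P$. A structure $g$ is a directed acyclic graph, and $\Pi_i$ is the parent set of $x_i$. Let $n_{ijk}$ count the samples with $\Pi_i=j$ and $x_i=k$. The ML score is
$$p(\mathbf X\mid g)=\prod_{i}\prod_{j}\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+n_{ij})}\prod_{k=0}^{1}\frac{\Gamma(\alpha_{ijk}+n_{ijk})}{\Gamma(\alpha_{ijk})},\tag{1}$$
where $n_{ij}=\sum_k n_{ijk}$ and $\alpha_{ij}=\sum_k\alpha_{ijk}$.

The hyperparameter $\alpha_{ijk}>0$ may depend arbitrarily on $N$, $i$, the set $\Pi_i$, $j$, and $k$. It does not depend on $n$, the data, or the rest of the structure. We write $c_d$ for the mean of all $N\binom{N-1}{d}2^{d+1}$ hyperparameters with $|\Pi_i|=d$. The prior over structures is any fixed positive distribution.

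We call $g$ an *I-map* if $P$ factorizes according to $g$. The distribution $P$ is *faithful* to $g^*$ if its conditional independences are exactly the d-separations of $g^*$. The equivalence class $[g^*]$ consists of the structures with the same skeleton and v-structures as $g^*$ (Verma and Pearl, 1990).

Let $\mathcal P_N$ be the set of faithful distributions in which no variable is a function of the others. The last condition means that, for each $i$, the support contains two points that differ only in $x_i$. We call a score **consistent** if, for every $P\in\mathcal P_N$, the posterior probability of $[g^*]$ tends to one almost surely. Some such restriction is unavoidable, because an arc leaving a constant variable can change (1) by only a bounded factor.

An arc $x\to y$ is *covered* if $\Pi_y=\Pi_x\cup\{x\}$. We use Theorem 4 of Chickering (2002): *if every d-separation of $g$ holds in $g^*$, then $g$ can be reached from $g^*$ through acyclic graphs by covered arc reversals and arc additions.* This applies to every I-map $g$ of a distribution faithful to $g^*$.

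## 3 ASYMPTOTIC ANALYSES OF THE LOG-ML SCORE

A *row* of $g$ is a pair $(i,j)$ with $P(\Pi_i=j)>0$. It is *mixed* if both states of $x_i$ are possible given $\Pi_i=j$, and *pure* otherwise. Let $m(g)$ be the number of mixed rows. Let $z(g)$ be the sum of $\alpha_{ijk}$ over the pure rows, where $k$ is the impossible state. Define
$$\lambda(g)=\tfrac12 m(g)+z(g),$$
and let $l(g)$ be the maximized log-likelihood.

**Proposition 1** *Almost surely,*
$$\log p(\mathbf X\mid g)=l(g)-\lambda(g)\log n+O(1).\tag{2}$$
*If $g$ is an I-map, then $l(g)=\log P(\mathbf X)+O(\log\log n)$. Otherwise, $(l(g)-\log P(\mathbf X))/n$ has a negative limit.*

**Proof 1** Each count of positive probability grows linearly in $n$, and the other counts are zero. By Stirling's formula, a mixed row contributes its maximized log-likelihood minus $\frac12\log n+O(1)$. A pure row with impossible state $0$ contributes the factor
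$$\frac{\Gamma(\alpha_{ij})\,\Gamma(\alpha_{ij1}+n_{ij})}{\Gamma(\alpha_{ij1})\,\Gamma(\alpha_{ij}+n_{ij})}=\Theta(n^{-\alpha_{ij0}}),$$
and state $1$ is symmetric. This gives (2).

Let $\hat P$ be the empirical distribution. For an I-map,
$$0\le l(g)-\log P(\mathbf X)\le n\,\mathrm{KL}(\hat P\|P)\le n\chi^2(\hat P\|P),$$
which is $O(\log\log n)$ by the law of the iterated logarithm. For any other $g$, the stated limit is $-\mathrm{KL}\big(P\,\|\prod_iP(x_i\mid\Pi_i)\big)<0$. □

This expansion is routine. The count $m(g)$ corresponds to the effective number of parameters of Steck and Jaakkola (2002). Hyperparameters enter the coefficient of $\log n$ in a similar way in singular learning theory (Watanabe, 2009). Theorem 1 of Ueno (2010) agrees with (2) on mixed rows, but it charges an additional $\frac14\log n$ for each pure row.

By Proposition 1, the posterior concentrates on the I-maps that minimize $\lambda$. To study them, let $s(Z)$ be the number of instances of a variable set $Z$ that have positive probability, with $s(\emptyset)=1$. Then
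$$m(g)=\sum_i\big(s(\Pi_i\cup\{x_i\})-s(\Pi_i)\big).\tag{3}$$

Call $x$ and $y$ *exclusive given $Z$* if at least one of them is constant in each possible instance of $Z$. This property is preserved when $Z$ is enlarged. It implies independence given $Z$, both under $P$ and under $\hat P$. A pair that is adjacent in $g$ but not in $g^*$ is an *extra pair*.

**Lemma 1** *Let $P$ be faithful to $g^*$. Adding an arc to an I-map never decreases $m$, and every I-map $g$ has $m(g)\ge m(g^*)$. If $m(g)=m(g^*)$, then $l(g)=l(g^*)$. In that case, each extra pair is exclusive given all other variables and has no common child in $g^*$.*

**Proof 2** Add $x\to y$ to an I-map in which $y$ has parents $Z$. Since $x$ is a nondescendant of $y$, the two are independent given $Z$. Hence $m$ increases by the number of instances of $Z$ in which neither is constant. If that number is zero, then $x$ and $y$ are exclusive given $Z$, and $l$ is unchanged.

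Covered reversals preserve $l$, and they preserve $m$ by (3). Chickering's theorem now gives every claim except the one about common children. That claim follows from faithfulness, because two variables with a common child are d-connected given all the others. □

Covered reversals also preserve the full number of parameters, and additions increase it. Proposition 1 therefore shows that BIC eventually selects $[g^*]$ for every $P\in\mathcal P_N$.

## 4 NECESSARY CONDITIONS FOR CONSISTENCY

This section gives the bound that applies to every Dirichlet prior.

**Theorem 1** *Let $3\le d\le N-2$, and put*
$$\gamma=\max\big\{\,2^{d-1}c_d-4c_{d+1},\ \ (2^{d-1}-2)c_d-2\,\big\}.$$
*If $\gamma>0$, then there is a $P\in\mathcal P_N$ for which, almost surely, the posterior probability of $[g^*]$ is at most $n^{-\gamma+o(1)}$ and the maximum a posteriori (MAP) structure is outside $[g^*]$ for all large $n$.*

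*Consequently, every consistent ML score satisfies*
$$c_{d+1}\ge2^{d-3}c_d\quad\text{and}\quad c_d\le\prod_{a=d}^{N-2}2^{3-a}\qquad(3\le d\le N-2).\tag{4}$$

**Proof 3** *Step 1: the networks.* Take $d+2$ variables $W=(W_1,\dots,W_{d-2})$, $A$, $B$, $C$, $D$. Let $g^*$ be complete on $W$, with
$$\Pi_A=\Pi_B=W,\qquad \Pi_C=W\cup\{A,B\},\qquad \Pi_D=W\cup\{A,C\}.$$
Any remaining variables are isolated fair coins and play no further role.

The support $S_1$ is defined by these zeros in the tables of $g^*$:

- If $W\ne0$, then $B=0$ and $D=A$.
- If $W=0$, then $A\ne B$ forces $C=1$, and $C=1$ forces $D=0$.

Thus the possible strings $ABCD$ are
$$W\neq0:\quad 0000,\ 0010,\ 1001,\ 1011;$$
$$W=0:\quad 0000,\ 0001,\ 0010,\ 0110,\ 1010,\ 1100,\ 1101,\ 1110.$$
The support $S_2\supset S_1$ is defined by the first rule alone.

Write points as $(W;ABCD)$. The point $(0;0010)$ stays in $S_1$ when any one of $W_i,A,B,C$ is flipped. The point $(0;0000)$ stays in $S_1$ when $D$ is flipped. Hence no variable is a function of the others on either support.

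*Step 2: faithfulness.* We adapt the polynomial argument of Meek (1995). Fix $S\in\{S_1,S_2\}$. The table entries that are not forced range over a cube. Interior points of the cube give support exactly $S$. The closed cube gives every distribution that factorizes according to $g^*$ and has support within $S$.

A conditional independence is a system of polynomial equations on this cube. If it fails at one point of the closed cube, it fails almost everywhere. It therefore suffices to find, for each pair $x,y$ that is d-connected given a set $Z$, one such distribution in which $x$ and $y$ are dependent given $Z$.

Suppose that a path without colliders joins $x$ to $y$ and avoids $Z$. Suppose also that two points of $S_1$ differ exactly on the vertices of this path. Their uniform mixture factorizes according to $g^*$: the top of the path is a coin, each other path vertex is a function of its parent on the path, and all other variables are constant. This mixture makes $x$ and $y$ dependent given $Z$. Table 1 supplies such points for every arc and for three longer paths.

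Table 1: Pairs of points in $S_1$ ($e_i$ is the $i$th unit vector)

| Path | Points | Path | Points |
|---|---|---|---|
| $W_i\to W_j$ | $(e_i;0000),(e_j;0000)$ | $B\to C$ | $(0;0000),(0;0110)$ |
| $W_i\to A$ | $(0;1010),(e_i;0010)$ | $C\to D$ | $(0;0001),(0;0010)$ |
| $W_i\to B$ | $(0;0110),(e_i;0010)$ | $A\to D$ | $(e_1;0000),(e_1;1001)$ |
| $W_i\to C$ | $(0;0000),(e_i;0010)$ | $A\leftarrow W_i\to B$ | $(0;1110),(e_i;0010)$ |
| $W_i\to D$ | $(0;1010),(e_i;1011)$ | $B\leftarrow W_i\to D$ | $(0;1110),(e_i;1011)$ |
| $A\to C$ | $(0;0000),(0;1010)$ | $B\to C\to D$ | $(0;0001),(0;0110)$ |

The only nonadjacent pairs are $\{A,B\}$ and $\{B,D\}$. They are d-separated by $W$ and by $W\cup\{A,C\}$, respectively. Four cases remain:

- $A,B$ given $W\cup\{C\}$, given $W\cup\{C,D\}$, or given $W\cup\{D\}$;
- $B,D$ given $W\cup\{C\}$.

For these, set $W=0$, let $A,B$ be independent fair coins, and put $C=A\oplus B$ and $D=A(1-C)$. The resulting strings $0000,0110,1010,1101$ lie in $S_1$. Given $C=1$, with or without $D=0$, the coin $B$ equals $1-A$. Given $D=0$, the pair $AB$ is uniform on $\{00,01,10\}$. Given $C=0$, the coin $B$ equals $D$. All four dependences hold, so each of $S_1$ and $S_2$ is the support of a distribution faithful to $g^*$.

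*Step 3: a competitor for every member of the true class.* Let $h\in[g^*]$. It contains the v-structure $A\to C\leftarrow B$. It contains $C\to D$, since $B\to C\leftarrow D$ would be a new v-structure. It contains $W_i\to C$, since $C\to W_i$ would force the new v-structure $A\to W_i\leftarrow B$. Acyclicity then gives $A\to D$ and $W_i\to D$. Thus $C$ and $D$ have the same parents in $h$ as in $g^*$.

Form $h'$ by adding $B\to D$ and then reversing the covered arc $C\to D$. This is an I-map with
$$\Pi_D=W\cup\{A,B\},\qquad \Pi_C=W\cup\{A,B,D\}.$$
The difference $\lambda(h)-\lambda(h')$ involves only the rows of $C$ and $D$, so it is the same for all $h$. Table 2 counts those rows.

Table 2: Rows of $C$ and $D$, with $M=2^{d-2}-1$

| Support | Structure | Mixed | Pure, $d$ parents | Pure, $d+1$ parents |
|---|---|---|---|---|
| $S_1$ | $h$ | $2M+4$ | $4M+4$ | $0$ |
| $S_1$ | $h'$ | $2M+4$ | $2M+2$ | $4$ |
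| $S_2$ | $h$ | $2M+8$ | $4M$ | $0$ |
| $S_2$ | $h'$ | $2M+12$ | $2M$ | $0$ |

*Step 4: averaging over labels.* Assign the roles to $x_1,\dots,x_N$ by a uniformly random permutation. Independently exchange the two states of each variable with probability $1/2$. The hyperparameter charged to a given pure row with $a$ parents is then uniform among all hyperparameters with $a$ parents, so its expectation is $c_a$.

The expectation of $\lambda(h)-\lambda(h')$ is therefore $(2M+2)c_d-4c_{d+1}$ for $S_1$, and $2Mc_d-2$ for $S_2$. Some support and some labeling achieve at least $\gamma$. For that choice, Proposition 1 gives
$$p(\mathbf X\mid h)\le n^{-\gamma+o(1)}\,p(\mathbf X\mid h')\qquad\text{for every }h\in[g^*].$$
This proves the first assertion.

Consistency requires $\gamma\le0$ for every $d$. This gives the first inequality in (4), and also $c_{N-2}\le1/(2^{N-4}-1)\le2^{5-N}$. Downward induction on $d$ gives the second inequality. □

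**Corollary 1** *The following scores are inconsistent:*

1. *BDe with any ESS and any prior network, for $N\ge5$;*
2. *every score with constant hyperparameters, including K2 and $\alpha_{ijk}=1/2$, for $N\ge6$;*
3. *for all large $N$, every score whose hyperparameters stay unchanged when further variables are added.*

**Proof 4** BDe with ESS $\alpha$ has $c_d=\alpha/2^{d+1}$, which violates (4) at $d=3$. Constant hyperparameters violate it at $d=4$. In the third case, $c_3$ is the mean of $O(N^4)$ positive numbers, one of which is fixed. Hence $c_3=\Omega(N^{-4})$, contrary to (4). □

The failure does not require exact zeros. Call a structure estimate correct if it lies in $[g^*]$.

**Corollary 2** *Suppose that (4) fails. Then there are $\delta>0$ and strictly positive distributions $P_n$, faithful to one structure, in which every d-connected pair has conditional mutual information at least $\delta$. On $n$ samples from $P_n$, the MAP structure is correct with probability tending to zero, whereas BIC is correct with probability tending to one.*

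**Proof 5** Take $P$ from Theorem 1. For large $n$, replace each entry pair $(0,1)$ in its tables by $(n^{-2},1-n^{-2})$. Continuity of conditional mutual information gives faithfulness and $\delta$. The laws of $n$ samples from $P$ and from $P_n$ differ by at most $N/n$ in total variation, so both limits carry over from $P$. □

## 5 SUFFICIENT CONDITIONS FOR CONSISTENCY

This section shows that the rates in (4) cannot be improved.

**Theorem 2** *Let $\alpha_{ijk}=c_d$ whenever $|\Pi_i|=d$. The ML score is consistent if $c_{N-1}\le2^{-N-1}$ and*
$$c_{d+1}\ge2^{d+2}c_d\qquad(0\le d\le N-2).\tag{5}$$
*In particular, it is consistent for $c_d=\prod_{a=d}^{N-1}2^{-a-2}$.*

Together, Theorems 1 and 2 show that the supremum of $c_d$ over consistent Dirichlet priors is
$$2^{-(N^2-d^2)/2+O(N)}\qquad(3\le d\le N-2).$$

The score in Theorem 2 is not likelihood equivalent, so covered reversals can lower its penalty. It is therefore not enough to check that each unnecessary arc is penalized. The proof rests on the following lemma, in which $z$ charges $c_d$ to each pure row with $d$ parents.

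**Lemma 2** *Let $P\in\mathcal P_N$, and let positive weights $c_d$ satisfy (5). Every I-map that minimizes $(m,z)$ lexicographically belongs to $[g^*]$.*

**Proof 6** We use induction on $N$; the case $N=1$ is trivial. Let $g$ be a minimizer. By Lemma 1, $m(g)=m(g^*)$, so the conclusions about extra pairs apply. Fix a topological order of $g$, with last vertex $v$. Let $K_p$ and $K_c$ be the parents and children of $v$ in $g^*$. Put $K=K_p\cup K_c$ and $F=K\cup\{v\}$.

*Step 1: the parents of $v$ in $g$ are exactly $K$.* Any other vertex that is not a $g$-parent of $v$ is independent of $v$ given all remaining variables. By faithfulness, the $g$-parents of $v$ therefore include $K$ and every vertex that shares a $g^*$-child with $v$. Extra pairs have no common child, so
$$\text{every $g^*$-parent of a member of $K_c$ lies in $F$.}\tag{6}$$
Thus $K$ is the Markov blanket of $v$ in $g^*$.

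Suppose that $v$ has $d$ parents in $g$, including some $x\notin K$. Take two support points that differ only in $x$. The extra pair $\{x,v\}$ is exclusive, so $v$ is constant in this instance of the other $N-2$ variables. Hence $v$ has a pure row, which costs $c_d$.

Reducing the parents of $v$ to $K$ gives an I-map and does not increase $m$. The rows of $v$ then cost at most $2^{d-1}c_{d-1}<c_d$. This contradicts minimality.

*Step 2: removing $v$.* Fix a topological order of $g^*$. Form $h$ from $g^*$ by deleting $v$ and giving each $u\in K_c$ the parents $K_p$ together with all earlier members of $K_c$. We claim that the marginal $P'$ of the remaining variables is faithful to $h$.

By (6), we can add arcs to $g^*$ so that each $u\in K_c$ has exactly these parents and $v$. The arcs from $v$ to its children can then be reversed in order, each being covered at its turn. This makes $v$ a sink and leaves $h$ on the other vertices. Thus $h$ is an I-map of $P'$.

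For the converse, we use the walk form of d-connection (Shachter, 1998). Two vertices are d-connected given $Z$ exactly when some walk joins them with all its colliders in $Z$ and all its other vertices outside $Z$. Cut such a walk in $h$ at its colliders. Each piece consists of two directed branches, one possibly trivial, leaving a top vertex. On each branch, any members $u_1,\dots,u_t$ of $K_c$ are consecutive. They either begin at the top or immediately follow some $p\in K_p$.

- If the top is outside $K_c$, replace each segment $p\to u_1\to\dots\to u_t$ by $p\to v\to u_t$.
- If the top is in $K_c$, replace the initial segment $u_1\to\dots\to u_t$ of each branch by $v\to u_t$.

The result is a walk in $g^*$ with the same endpoints and colliders. Its only new vertex is the noncollider $v\notin Z$. Every d-connection of $h$ thus holds in $g^*$, which proves the claim.

Consequently $P'\in\mathcal P_{N-1}$. Every I-map of $P'$ extends to an I-map of $P$ by attaching $v$ with parents $K$. Hence $g-v$ minimizes $(m,z)$ for $P'$. By induction, $g-v$ and $h$ have the same skeleton and v-structures.

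If $g$ has no extra pair, then Chickering's sequence from $g^*$ to $g$ has no additions, and we are done. Otherwise, let $\{x,y\}$ be an extra pair, with $x$ before $y$ in the order of $g$. By Step 1 and the definition of $h$, this pair lies in $K$ and contains some $w\in K_c$. Let $L$ consist of $y$ and all later members of $K$.

*Step 3: the $g$-parents of each $u\in L$ are exactly the members of $K$ that precede it.* Note that $w$ equals or precedes $u$, and that each member of $K_c$ is adjacent in $h$ to all other members of $K$.

Suppose that $u$ is not adjacent to another vertex $u'\in K$. Then both lie in $K_p$, so $u\to w\leftarrow u'$ is a v-structure of $h$ and hence of $g$. This is impossible because $w$ precedes $u$. All earlier members of $K$ are therefore $g$-parents of $u$.

Suppose next that $u$ has a $g$-parent $r\notin K$. We first show that $u\to r$ in $h$.

- If $u\in K_c$, this holds because all $h$-parents of $u$ lie in $K$.
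- If $u\in K_p$, then $w\to u\leftarrow r$ in $g$, whereas $u\to w$ in $h$. This triple cannot be a v-structure, so $r$ is adjacent to $w$. Then $u\to w\to r$ in $h$, which forces $u\to r$.

The arc between $u$ and $r$ has opposite directions in $g-v$ and $h$, so it belongs to no v-structure. Thus $r$ is adjacent to $u$ and to every other $g$-parent of $u$. In particular, it is adjacent to both $x$ and $y$.

In $h$ we have $w\to r$. The other member of $\{x,y\}$ either lies in $K_c$ or is an $h$-parent of $w$, so it also points to $r$. Since $r\notin K$, both arcs belong to $g^*$. The extra pair then has a common child, contrary to Lemma 1.

*Step 4: improving $g$.* Put $d=|K|$. The vertex $v$ has a pure row. Otherwise, the support of $P$ would be the product of $\{0,1\}$ and the support of $P'$. The pair $x,y$ would then be exclusive given the other variables of $P'$, although it is adjacent in $h$. Hence the rows of $v$ cost at least $c_d$.

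By (6), the marginal of $F$ is
$$P(K_p)\,P(v\mid K_p)\prod_{u\in K_c}P(u\mid\Pi^*_u),$$
where $\Pi_u^*$ denotes the parents in $g^*$. No factor contains both $x$ and $y$: one of them lies in $K_c$, and in $g^*$ they are nonadjacent and have no common child. They are therefore independent given $F\setminus\{x,y\}$.

By Step 3, the factors of $g$ for $L\cup\{v\}$ form a chain-rule expansion of $P(L,v\mid K\setminus L)$. Expand this conditional distribution in another order, with $y$ last, and then delete $x$ from the parents of $y$. The result is an I-map. It is acyclic, because $L\cup\{v\}$ can be placed as one block at the old position of $y$.

Reordering preserves $m$, since the affected terms of (3) telescope to $s(F)-s(K\setminus L)$. The deletion does not increase $m$. Now $y$ has $d-1$ parents, and the other vertices of the block have distinct numbers of parents, all at most $d-1$. The rows of the block cost at most
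$$(2^{d-1}+2^d-1)\,c_{d-1}<2^{d+1}c_{d-1}\le c_d.$$
Thus $z$ has decreased, which is a contradiction. □

**Proof 7** (Theorem 2) The $i$th vertex in a topological order has at most $i-1$ parents. Hence every structure satisfies
$$z(g)\le\sum_{d=0}^{N-1}2^dc_d<2^Nc_{N-1}\le\tfrac12.$$
Since $m$ is an integer, minimizing $\lambda$ is the same as minimizing $(m,z)$ lexicographically. Lemma 2 and Proposition 1 give consistency. □

The dependence on $N$ arises because a Dirichlet prior charges pure and mixed rows on the same scale, $\log n$. Heavier tails separate the two scales.

**Proposition 2** *Give all conditional probabilities independent priors. For a variable with $d$ parents, let each log-odds $t$ have density*
$$\tfrac12 b_d(1+|t|)^{-1-b_d},\qquad b_d=2^{d(d+3)/2}.$$
*The resulting marginal likelihood is consistent for every $N$.*

**Proof 8** The induced density on $(0,1)$ is continuous and positive. By Laplace's method, a mixed row again costs $\frac12\log n+O(1)$.

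A pure row with count $q$ contributes $E[(1+e^{-t})^{-q}]$. This lies between
$$e^{-1}\Pr(t>\log q)\quad\text{and}\quad \Pr(t>\tfrac12\log q)+(1+q^{-1/2})^{-q},$$
so it is $\Theta((\log q)^{-b_d})$. With the weights $b_d$ in $z$, the log-score is therefore
$$l(g)-\tfrac12m(g)\log n-z(g)\log\log n+O(1).$$

By the likelihood estimates in Proposition 1, the posterior concentrates on I-maps with $m(g)=m(g^*)$. By Lemma 1, these all have the same $l(g)$. The posterior thus concentrates on those that minimize $z$. Since $b_{d+1}=2^{d+2}b_d$, Lemma 2 applies. □

## 6 ASYMPTOTIC ANALYSES OF BDeu

Ueno (2010) associated complete graphs with an ESS that tends to infinity. With zero probabilities, almost the same outcome occurs at every fixed ESS, even though the ratio of prior to data tends to zero.

**Proposition 3** *Let $N\ge4$, and let $P$ be a Markov chain $x_1\to\dots\to x_N$ in which state $1$ is absorbing and all other initial and transition probabilities lie in $(0,1)$. Then $P\in\mathcal P_N$. For every ESS $\alpha>0$, the BDeu posterior almost surely concentrates on structures with at least $\binom N2-1$ arcs.*

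**Proof 9** The support consists of the nondecreasing strings. Hence $s(Z)=|Z|+1$, and no variable is a function of the others.

Suppose that $i<j$ and that $Z$ contains none of $x_i,\dots,x_j$. Set the earlier members of $Z$ to $0$ and the later members to $1$. Then $(x_i,x_j)$ has support $\{00,01,11\}$ and is dependent. This proves faithfulness.

By (3), $m(g)=N$ for every $g$. A variable with $d$ parents has $d+1$ rows, of which $d$ are pure. Therefore
$$z(g)=\alpha\sum_i f(|\Pi_i|),\qquad f(d)=d/2^{d+1}.$$
Here $f(1)=f(2)>f(3)>f(4)>\cdots$.

No two variables are independent, so in a topological order of an I-map, the $i$th vertex has between $1$ and $i-1$ parents for $i\ge2$. Complete graphs thus minimize $z$ among I-maps. Every minimizer gives the $i$th vertex all $i-1$ parents, except that the third vertex may have only one. Proposition 1 completes the proof. □

Such chains describe survival indicators recorded at successive times. The differences between successive values of $f$ are small, however, so the last arcs may appear only at very large sample sizes.

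## 7 NUMERICAL EXAMPLES

Table 3 evaluates Theorems 1 and 2; no simulation is involved. The columns headed $\gamma$ use $d=N-2$. For the corresponding network, the posterior probability of the true class is at most $n^{-\gamma+o(1)}$.

Table 3: Rates of failure and admissible hyperparameters

| $N$ | $\gamma$, K2 | $\gamma$, $\alpha_{ijk}=1/2$ | $\gamma$, BDe ($\alpha=1$) | Upper bound on $c_3$ | Attained $c_3$ |
|---|---|---|---|---|---|
| 6 | 4 | 2 | 0.188 | $2^{-1}$ | $2^{-18}$ |
| 10 | 124 | 62 | 0.246 | $2^{-15}$ | $2^{-56}$ |
| 20 | 131,068 | 65,534 | 0.250 | $2^{-120}$ | $2^{-221}$ |

Constant hyperparameters have much larger failure exponents here than BDe with $\alpha=1$. Thus the choice that avoids the earlier counterexamples to BDeu does not restore consistency. The column $\alpha_{ijk}=1/2$ refers to score (1). Scores formed as quotients of joint Jeffreys marginals, as in Suzuki (2017), are not of that form and are not covered.

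## 8 CONCLUSIONS

We determined how far the consistency of the Dirichlet marginal likelihood extends beyond positive distributions. For $d\ge3$, the mean hyperparameter must grow by a factor of at least $2^{d-3}$ with each further parent. A factor of $2^{d+2}$ suffices when the largest hyperparameter is at most $2^{-N-1}$. The largest admissible value of $c_3$ is consequently $2^{-N^2/2+O(N)}$. No Dirichlet prior fixed independently of $N$ reproduces the consistency of BIC, but a prior with polynomial tails on the log-odds does.

The results concern binary variables and priors that do not depend on the data or on $n$. The exact constant in the growth factor and the conditions for fewer than three parents remain open.

## References

Buntine, W. (1991). Theory refinement on Bayesian networks. *Proc. UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR*, 3, 507–554.

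Cooper, G. F., and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9, 309–347.

Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20, 197–243.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. UAI*.

Scutari, M. (2016). An empirical-Bayes score for discrete Bayesian networks. arXiv:1605.03884.

Scutari, M. (2018). Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika*, 45. arXiv:1708.00689.

Shachter, R. D. (1998). Bayes-Ball: The rational pastime. *Proc. UAI*.

Slobodianik, N., Zaporozhets, D., and Madras, N. (2009). Strong limit theorems for the Bayesian scoring criterion in Bayesian networks. *JMLR*, 10, 1511–1526.

Steck, H., and Jaakkola, T. S. (2002). On the Dirichlet prior and Bayesian regularization. *Proc. NIPS*.

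Suzuki, J. (2017). A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44. arXiv:1607.04427.

Ueno, M. (2010). Learning networks determined by the ratio of prior and data. *Proc. UAI*. arXiv:1203.3521.

Ueno, M. (2011). Robust learning Bayesian networks for prior belief. *Proc. UAI*. arXiv:1202.3766.

Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. UAI*.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
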